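# Layerwise Gaussianization Can Fail Even When Every Layer Is Almost Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalising flow can be grown one layer at a time, each layer being chosen to bring the transformed data as close as possible to the standard Gaussian. Iterative Gaussianization and layerwise training of coupling flows are both of this kind. Existing guarantees give weak convergence of the latent law, or show that the improvement available to the next layer tends to zero. They leave open whether the relative entropy, which is the training loss, tends to zero.

This paper shows that it need not, even when the layers attain a fraction $1-o(1)$ of the largest possible improvement.

For Gaussianization, a counterexample is given in every dimension $d\ge2$, with analytic layers whose Jacobians tend uniformly to the identity. For coupling flows with unrestricted conditioners, a counterexample is given for *every* prescribed sequence of positive optimisation tolerances. Its target has a continuous positive density, its conditioners are ReLU networks, and its generated laws converge to the wrong distribution.

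Both results are at population level. Runs with tolerance exactly zero are not covered.

## 1 Introduction

Every layer of a greedily grown flow lowers the training loss. The data are rotated, a simple invertible map removes the non-Gaussian structure that the rotation exposes, and the operation is repeated. The idea goes back to Friedman's structure removal [10]. It underlies iterative Gaussianization [5, 15], deep lazy maps [4], and universality arguments for flows [8, 16].

The standard analysis is a Lyapunov argument. The loss is non-negative, so its decrements are summable, and eventually no single layer can achieve much. For Gaussianization this means that all one-dimensional projections become Gaussian, which gives weak convergence of the latent law.

This conclusion says little about the fitted model. Samples are generated by the inverse flow, and weak convergence does not pass through a changing sequence of maps. Relative entropy does, so it is the quantity that has to be controlled. For coupling flows, Draxler et al. [8] conjecture that it tends to zero. The linear analogue supports the conjecture: Jones [12] proved that projection pursuit regression converges in norm, and his argument needs only a fixed fraction of the best improvement at each step.

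The present paper shows that Jones's theorem has no counterpart for flows. A layer transports the part of the error that it does not remove. That part can be carried to finer and finer scales, quickly enough that it is never worth fitting.

Section 2 reviews earlier work, and Section 3 defines the growth procedure. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

**Contributions.** Theorem 3 gives the counterexample for Gaussianization, with well-conditioned layers and polynomially vanishing tolerances. Theorem 5 gives the counterexample for coupling flows, with arbitrary positive tolerances. Three constructions support them:

- (C1) an entropy-conserving exchange between a wave and its second harmonic (Proposition 1);
- (C2) a realisation of infinitely many such exchanges by one-dimensional layers, during which every projection stays almost Gaussian (Proposition 2);
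- (C3) a bounded error term that coupling layers hide from their successors (Proposition 4).

## 2 Background and Related Work

### 2.1 Iterative Gaussianization

Chen and Gopinath [5], adapting an argument of Huber [11], proved weak convergence of the latent law when the rotations are chosen greedily. Meng et al. [16] use this argument for Gaussianization flows. Brennan et al. [4] prove weak convergence for layers acting on subspaces of fixed dimension.

Laparra et al. [15] observe that the relative entropy cannot increase, whatever the rotation, and they use the accumulated decrements to estimate information quantities. Monotonicity does not identify the limit. Draxler et al. [7] analyse rates for Gaussian inputs and random rotations.

### 2.2 Coupling Flows

Affine couplings [6] and their monotone extensions [9] transform half of the coordinates conditionally on the other half. Their universality has been established by non-greedy constructions [13, 18].

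Draxler et al. [8] append blocks greedily. They prove that the available improvement tends to zero and that it vanishes only at the Gaussian, and they conjecture convergence in relative entropy. Their statement also asks the blocks to be bi-Lipschitz. Imposed on all of $\mathbb R^d$, this forces constant scale factors and hence a constant Jacobian determinant, which the same paper shows to be insufficient. The question is therefore studied here without a Lipschitz bound.

### 2.3 Greedy Approximation

In a Hilbert space, greedy approximation is very tolerant of inexact selection. If step $k$ attains a non-increasing fraction $t_k$ of the best correlation, convergence holds for all dictionaries exactly when $\sum t_k/k=\infty$ [17, Theorem 2.7]. The runs constructed below have efficiency tending to one.

### 2.4 Borrowed Tools

The table lists the origins of the ingredients. Apart from textbook facts, only the Bessel bound is used without proof.

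| Component | Status | Source |
|---|---|---|
| Uniform bound on Bessel functions | Inherited | [14] |
| Riesz products | Inherited | [19] |
| Inductive choice of rapidly growing frequencies | Inherited idea | [2] |
| Self-similar transfer to fine scales | Inherited idea | [1] |
| Two-wave exchange | New; to leading order, second-harmonic generation [3] | Prop. 1 |
| Cascade with almost Gaussian projections | New | Prop. 2 |
| Error term hidden from couplings | New | Prop. 4 |

## 3 Layerwise Growth of a Flow

### 3.1 Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Norms $\|\cdot\|_p$ refer to $\gamma$. Constants $C$, and those implied by $O(\cdot)$, depend at most on $d$. For a law $\mu=u\gamma$, put
$$D(\mu)=\mathrm{KL}(\mu\|\gamma)=\int H(u)\,d\gamma,\qquad H(y)=y\log y-y+1 .$$
For a unit vector $e$, let $P_e$ be conditional expectation under $\gamma$ given $e\cdot x$. The relative entropy of the projection along $e$ is $I(\mu,e)=\int H(P_eu)\,d\gamma$.

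For an invertible map $T$, let $J_T$ be the density of $(T^{-1})_\#\gamma$ with respect to $\gamma$, and put $T^*v=(v\circ T)J_T$. Then $T$ pushes $(T^*v)\gamma$ forward to $v\gamma$. The operator $T^*$ is an isometry of $L^1$, and
$$T^*(vg)=(T^*v)\,(g\circ T).\tag{1}$$

The Bessel functions are defined by $e^{\mathrm i\lambda\sin t}=\sum_{r\in\mathbb Z}\mathsf J_r(\lambda)e^{\mathrm irt}$. For real $\lambda\neq0$ they satisfy
$$\sum_r\mathsf J_r(\lambda)^2=1,\qquad \sum_r r^2\mathsf J_r(\lambda)^2=\frac{\lambda^2}2,\qquad |\mathsf J_r(\lambda)|\le\min\Big\{\frac{|\lambda/2|^{|r|}}{|r|!},\ |\lambda|^{-1/3}\Big\}.\tag{2}$$
The last bound is Landau's [14]. Averages over powers of $\mathbb T=\mathbb R/2\pi\mathbb Z$ are written $\langle\cdot\rangle$.

### 3.2 The Layers

A **Gaussianization layer** applies an increasing map to each coordinate in some orthonormal basis. It preserves the multi-information of these coordinates, so
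$$D(\mu)-D(T_\#\mu)=\sum_{e\in\text{basis}}\big(I(\mu,e)-I(T_\#\mu,e)\big).\tag{3}$$
The best available gain is therefore $G(\mu)=\sup_{\text{bases}}\sum_e I(\mu,e)$.

A **ridge layer** is the special case that changes one coordinate: $Tx=x+s(t)e$, where $t=e\cdot x$ and $1+s'>0$. For such a layer,
$$J_T(x)=(1+s'(t))\exp\big(-ts(t)-s(t)^2/2\big).\tag{4}$$

For even $d$, a **coupling layer** writes $x=(y,z)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$ in some orthonormal basis. It keeps $y$ and applies to each $z_i$ an increasing map that depends measurably on $y$. The layer is *affine* if these maps are affine, and *additive* if they are translations. For a class of couplings, $G(\mu)$ denotes the supremum of $D(\mu)-D(T_\#\mu)$ over the class, including all bases.

### 3.3 The Growth Procedure

**Definition.** A *greedy run with tolerances* $(\eta_k)$ for a target $\mu_0$ is a sequence of layers $T_k$ such that the latent laws $\mu_k=(T_k)_\#\mu_{k-1}$ satisfy
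$$D(\mu_{k-1})-D(\mu_k)\ \ge\ (1-\eta_k)\,G(\mu_{k-1})\qquad(k\ge1).$$
The *generated law* is $\nu_k=\big((T_k\circ\dots\circ T_1)^{-1}\big)_\#\gamma$.

The supremum $G$ need not be attained, in particular when the layers are finite neural networks. Some tolerance is then needed to define the procedure.

By invertibility, $D(\mu_k)=\mathrm{KL}(\mu_0\|\nu_k)$ and $\mathrm{TV}(\mu_k,\gamma)=\mathrm{TV}(\mu_0,\nu_k)$. If $D(\mu_0)<\infty$ and $\sup_k\eta_k<1$, then $\sum_kG(\mu_k)<\infty$. For Gaussianization, Pinsker's inequality and the Cramér–Wold theorem then give the known weak convergence $\mu_k\to\gamma$.

## 4 Theoretical Results

### 4.1 Lossless Frequency Doubling

On $\mathbb T^2$, let $F_{A,B}(\varphi)=1+A\cos\varphi_1+B\cos\varphi_2$ and $\mathcal D=\partial_1+2\partial_2$.

**Proposition 1 (Two-wave exchange).** *There are absolute constants $\beta\in(0,1/10)$ and $c_0>0$, a path $F_t=F_{A(t),B(t)}$ with $|A|+|B|\le 2\beta$, and real-analytic functions $X_t$ on $\mathbb T^2$, for $t\ge0$, such that:*

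1. $\partial_tF_t+\mathcal D(F_tX_t)=0$;
2. $\langle X_te^{\mathrm i\varphi_1}\rangle=\langle X_te^{\mathrm i\varphi_2}\rangle=0$;
3. $F_0=1+\beta\cos\varphi_1$ *and* $F_t=1+\beta\cos\varphi_2+O(e^{-c_0t})$.

*Each derivative of $F$ and $X$ in $(t,\varphi)$ is bounded.*

Substitute $\varphi=(\theta+\omega_1,\,2\theta+\omega_2)$, so that $\mathcal D$ becomes $\partial_\theta$. The proposition then describes a flow in $\theta$ that turns a wave into one of twice the frequency. Property 2 allows this flow to be carried out without exposing either wave.

### 4.2 Failure of Gaussianization

Fix unit vectors $a,b$ with $a\cdot b=1/2$, and put $n_j=\lfloor2^{j/60}\rfloor$.

**Proposition 2 (Cascade).** *For every large $j_0$ there are real-analytic ridge layers $W_k$, whose directions $e_k$ alternate between $b$ and $a$, Lipschitz functions $v_k:\mathbb R^d\to[1/2,3/2]$, and numbers $\varepsilon_k>0$ with the following properties. The indices $k\ge0$ are divided into consecutive stages $j=j_0,j_0+1,\dots$. Writing $\rho_k=n_j^{-2}\log n_j$ for $k$ in stage $j$:*

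- (a) *stage $j$ has at most $Cn_j^3\log n_j$ indices;*
- (b) $|\log(W_k^*v_k/v_{k-1})|\le\varepsilon_k(1+|x|)$ *and* $\sum_{l>k}\varepsilon_l\le C\rho_k$;
- (c) $\|P_e(v_k-1)\|_\infty\le C\rho_k$ *for every unit vector $e$;*
- (d) $\|DW_k-\mathrm{Id}\|_\infty\le C\rho_k$ *and* $\sum_k\sup_x|W_kx-x|\le1$;
- (e) $\|v_k-1\|_1\ge\beta/3$ *at the first index of each stage.*

The decisive consequence is $\sum_k\rho_k^2<\infty$. The gains offered by the wave are summable, although the wave never weakens.

**Theorem 3 (Gaussianization).** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $\eta\in(0,1)$ there are a target $\mu_0=u_0\gamma$, with $u_0\in L^2(\gamma)$, and a greedy run of Gaussianization layers with tolerances $\eta_k\le\min\{\eta,Ck^{-1/13}\}$, such that:*

1. *each $T_k$ is a real-analytic ridge layer with $\|DT_k-\mathrm{Id}\|_\infty\le\eta_k$;*
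2. $\sum_{k\ge0}G(\mu_k)\le\eta$;
3. $\mathrm{KL}(\mu_0\|\nu_k)\ge c$ *and* $\mathrm{TV}(\mu_0,\nu_k)\ge c$ *for every $k$.*

The target is essentially the wave multiplied by a Riesz product. At step $k$, one factor of this product is visible, in direction $e_k$, and removing it accounts for almost all of the available gain. The same layer advances the cascade at a cost of lower order. Since each layer is a ridge layer, the run is also greedy for the variant that treats one direction at a time.

**Remark (Tolerance alone does not cause failure).** Consider the linear procedure $r_{k+1}=r_k-h_k$ in $L^2(\gamma)$. Suppose the ridge function $h_k$ lowers $\|r_k\|_2^2$ by at least a fixed fraction of $g_k^2$, where $g_k=\sup_e\|P_er_k\|_2$. Then $\sum g_k^2<\infty$, $\|h_k\|_2\le2g_k$, and $r_k\to0$ weakly. Moreover,
$$\|r_k\|_2^2\le\int r_kr_0\,d\gamma+2g_k\sum_{l<k}g_l .$$
The right side has lower limit zero, so $r_k\to0$ in norm. This is Jones's argument [12].

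### 4.3 Failure of Coupling Flows

Let $d$ be even. Let $\Lambda_k$ be the first half of the coordinate indices for odd $k$ and the second half for even $k$. Fix $i_k\notin\Lambda_k$ and put
$$m_k(x)=\alpha_k\sum_{j\in\Lambda_k}\sin(M_kx_j),\qquad S_kx=x-m_k(x)\,\mathbf e_{i_k}.$$
Define
$$\mathrm{vis}(\chi)=\sup\Big|\int\chi(x)\,e^{\mathrm i\zeta\cdot x}(e\cdot x)^r\,h(x)\,d\gamma\Big| .$$
The supremum runs over $\zeta\in\mathbb R^d$, unit vectors $e$, integers $0\le r\le4$, and functions $h$ that are constant along $e$ and satisfy $\|h\|_2\le1$.

**Proposition 4 (Hidden error).** *For any numbers $\alpha_k\in(0,1)$ there are positive integers $M_k$ and real trigonometric polynomials $\chi_k$, with $\chi_0=\frac12\cos(M_0x_{i_1})$, such that*
$$\|\chi_k\circ S_k-\chi_{k-1}\|_\infty\le\alpha_k^3\quad(k\ge1),\qquad \mathrm{vis}(\chi_k)\le\alpha_{k+1}^3\quad(k\ge2).$$

**Theorem 5 (Coupling flows).** *Let $d\ge2$ be even, and let $\eta_k\in(0,1)$ be arbitrary. There are a target $\mu_0=u_0\gamma$, with $u_0$ continuous and $|\log u_0|\le2(1+|x|)$, and additive couplings $T_k$ with finite ReLU conditioners, such that:*

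1. *$(T_k)$ is a greedy run with tolerances $(\eta_k)$ among all affine couplings and, if $d\ge4$, among all couplings;*
2. $\mathrm{TV}(\mu_0,\nu_k)\ge1/16$ *and* $\mathrm{KL}(\mu_0\|\nu_k)\ge1/128$ *for every $k$;*
3. *$\nu_k$ converges in total variation to a law different from $\mu_0$.*

Here each layer only removes a small oscillating conditional mean. In doing so it shears the remaining error to a much finer scale. By part 3, the sampler is not even weakly consistent.

## 5 Discussion

A small available gain is not a certificate of fit, and waiting longer does not make it one. In Theorem 3, all gains ever available sum to at most $\eta$, while the loss stays above an absolute constant. Estimating $D(\mu_0)$ by the accumulated decrements can therefore be wrong by an arbitrarily large factor, even with unlimited data and depth.

The results have four limitations. First, the tolerances are positive, so runs with $\eta_k=0$ are not decided. Second, the cascade in Theorem 3 is paid for out of the tolerance. The marginal maps, as well as the directions, are only almost optimal, whereas the theorems in [4, 5] use exact marginal maps. Third, the conditioners in Theorem 5 have unbounded Lipschitz constants. That theorem rules out every positive accuracy schedule for the conjecture of [8] with unrestricted conditioners, but it does not treat uniformly Lipschitz conditioners. Fourth, nothing is claimed about random rotations or joint training of all layers.

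## 6 Conclusion

Almost optimal layerwise growth does not guarantee convergence in relative entropy or total variation, for either Gaussianization or coupling flows. The weak convergence guarantee for approximately greedy Gaussianization therefore cannot be strengthened to either of these distances. Exact optimisation and random rotations are the main cases left open.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Proposition 1

Let $S=\sin(\varphi_2-2\varphi_1)$, so that $\mathcal DS=0$. For small $(A,B)$, write $F=F_{A,B}$ and define $p,q$ by
$$X=\frac{S-p\sin\varphi_1-q\sin\varphi_2}{F},\qquad \langle X\sin\varphi_1\rangle=\langle X\sin\varphi_2\rangle=0 .$$
This is a linear system with matrix $\frac12\mathrm{Id}+O(|A|+|B|)$. Hence $p$ and $q$ are analytic in $(A,B)$.

The function $X$ is odd in $\varphi$, which gives property 2. Since $\mathcal D(FX)=-p\cos\varphi_1-2q\cos\varphi_2$, property 1 holds along the solution of
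$$A'=p,\qquad B'=2q,\qquad (A,B)(0)=(\beta,0).$$

Translating $\varphi_1$ or $\varphi_2$ by $\pi$ shows that $p$ is odd, and $q$ is even, in each of $A$ and $B$. At $A=0$, integration over $\varphi_1$ gives $\langle S\sin\varphi_m/F\rangle=0$ for $m=1,2$, so $q(0,B)=0$. Expanding $1/F$ gives, up to cubic terms,
$$\langle S\sin\varphi_1/F\rangle=-AB/4,\qquad \langle S\sin\varphi_2/F\rangle=A^2/8 .$$
Therefore
$$A'=-AB\big(\tfrac12+O(|A|+|B|)\big),\qquad B'=A^2\big(\tfrac12+O(|A|+|B|)\big).\tag{5}$$

The entropy $E(A,B)=\langle F\log F\rangle$ is conserved, because
$$\frac{dE}{dt}=\langle X\,\mathcal DF\rangle=-A\langle X\sin\varphi_1\rangle-2B\langle X\sin\varphi_2\rangle=0 .$$
Up to cubic terms, $E=(A^2+B^2)/4$. For small $\beta$ the solution therefore stays in $A^2+B^2\le2\beta^2$. It exists for all time, and all derivatives are bounded.

By (5), $A$ stays positive and $B$ is strictly increasing. For $t\ge1$ one has $A'\le-B(1)A/4$, so $A$ decays exponentially. Finally,
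$$E(0,B(t))=E(\beta,0)+O(A(t))=E(0,\beta)+O(A(t)),$$
and $\partial_BE(0,B)>0$ for $B>0$. Since $B(t)\ge B(1)>0$, it follows that $B(t)=\beta+O(A(t))$. ∎

### A.2 Proof of Proposition 2

Fix a stage $j$, and put
$$N=2^j,\qquad n=n_j,\qquad h=n^{-2},\qquad \delta=h/n,\qquad K=n^6 .$$
Thus $N\ge n^{60}$. A *profile* is a function $f(\theta,\omega_1,\omega_2,z)$ on $\mathbb T^4$. It defines a function on $\mathbb R^d$ by
$$[f](x)=f\big(Na\cdot x,\ w(b\cdot x)\big),\qquad w(t)=(K,K^2,K^3)\sin t .$$
Regard $F_t$ and $X_t$ as profiles through $\varphi=(\theta+\omega_1,2\theta+\omega_2)$.

*Step 1 (Profiles with small projections).* If $g\in C^5(\mathbb T^3)$ has mean zero and $m\in\{1,2\}$, then
$$\sup_e\big\|P_e[e^{\mathrm im\theta}g(\omega,z)]\big\|_\infty\le C\|g\|_{C^5}\,h .\tag{6}$$

To prove this, expand $g$ in a Fourier series. Its coefficients are $O(\|g\|_{C^5}|\ell|^{-5})$, so the modes with $|\ell|_\infty\ge K/2$ contribute $O(\|g\|_{C^5}K^{-2})$. For each remaining $\ell\ne0$, the number $\lambda=\ell\cdot(K,K^2,K^3)$ satisfies $K\le|\lambda|\le K^4$.

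Let $\xi^\perp$ denote the projection of $\xi$ onto $e^\perp$. Since $|P_ee^{\mathrm i\xi\cdot x}|=e^{-|\xi^\perp|^2/2}$, the projection of the mode $\ell$ is bounded by
$$\sum_r|\mathsf J_r(\lambda)|\exp\big(-|mNa^\perp+rb^\perp|^2/2\big).$$

If $|b^\perp|\ge1/4$, the exponentials have bounded sum, and (2) gives the bound $CK^{-1/3}=Ch$.

Otherwise $|a^\perp|\ge1/2$, because $a$ and $b$ make an angle of $60^\circ$. The terms with $|r|\le N$ then total at most $(2N+1)e^{-N^2/32}$. By Cauchy–Schwarz and (2), the other terms total at most $|\lambda|N^{-1/2}\le n^{-6}$. This proves (6).

*Step 2 (The velocity as an average of translates).* Write $X_t=\sum_mX_{t,m}(\omega)e^{\mathrm im\theta}$. For a small absolute constant $c_1>0$, the real function
$$\kappa_t(\omega,s)=1+c_1\sum_mm^6X_{t,m}(\omega)e^{-\mathrm ims}$$
takes values in $[1/2,3/2]$. Let $z\mapsto\tau_t(\omega,z)$ be the inverse of $s\mapsto\int_0^s\kappa_t(\omega,s')\,ds'$.

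The function $\tau_t$ is analytic, periodic in $\omega$, and satisfies $\tau_t(\omega,z+2\pi)=\tau_t(\omega,z)+2\pi$. Its derivatives of each positive order are bounded uniformly in $t$. A change of variables gives
$$\langle e^{\mathrm im\tau_t}\rangle_z=c_1m^6X_{t,m}(\omega)\qquad(m\ne0).\tag{7}$$

For $m=1,2$, the mean of $e^{\mathrm i\omega_m-\mathrm im\tau_t}$ is therefore $c_1m^6\langle X_te^{\mathrm i\varphi_m}\rangle=0$. Applying (6) gives
$$\sup_e\|P_e[f]-1\|_\infty\le Ch\tag{8}$$
both for $f=F_t(\theta,\omega)$ and for $f=F_t(\theta-\tau_t(\omega,z+z_0),\omega)$, with any $z_0$.

Now put $Y(\theta)=c_1^{-1}\sum_{0<|m|\le n}m^{-6}e^{\mathrm im\theta}$. This function is bounded in $C^4$ uniformly in $n$. For $0\le i<n$, define
$$\tau_{t,i}=\tau_t(\omega,z+2\pi i/n),\qquad Y_{t,i}=Y(\theta+\tau_{t,i})+X_{t,0}(\omega).$$
By (7), the $z$-average of $Y_{t,i}$ is the Fourier partial sum of $X_t$ of order $n$. Equally spaced averages of a periodic $C^2$ function have error $O(n^{-2})$. Hence
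$$\frac1n\sum_{i<n}Y_{t,i}=X_t+O(h),\tag{9}$$
and the same holds after one differentiation in $\theta$.

*Step 3 (Elementary moves).* For $t\in h\mathbb Z_{\ge0}$ and $0\le i\le n$, let
$$f_{t,i}=F_t-\delta\sum_{i'<i}\partial_\theta(F_tY_{t,i'}).$$
Then $f_{t,i}=F_t+O(h)$ in $C^2$. By (9) and Proposition 1,
$$f_{t,n}=F_{t+h}+O(h^2).\tag{10}$$
Suppressing $(\omega,z)$, Taylor's formula gives
$$f_{t,i+1}(\theta+\delta Y_{t,i})\,(1+\delta\,\partial_\theta Y_{t,i})=f_{t,i}(\theta)+O(\delta h).\tag{11}$$

Starting from the profile $f_{t,i}$, perform the following four moves.

| Direction | Map of $\theta$ | Profile after the move |
|---|---|---|
| $b$ | $\theta+\tau_{t,i}$ | $f_{t,i}(\theta-\tau_{t,i})$ |
| $a$ | $\theta+\delta Y(\theta)$ | $f_{t,i+1}(\theta-\tau_{t,i}+\delta X_{t,0})$ |
| $b$ | $\theta-\tau_{t,i}+\delta X_{t,0}$ | $f_{t,i+1}$ |
| $a$ | $\theta$ | $f_{t,i+1}$, or $F_{t+h}$ if $i=n-1$ |

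Pull each new profile back through its map, as a density in $\theta$. For the first and third moves, this returns the preceding profile exactly. For the second, the error is $O(\delta h)$ by (11). For the fourth, it is zero unless $i=n-1$, when it is $O(h^2)$ by (10).

Run through $i=0,\dots,n-1$ for $t=0,h,2h,\dots$, until a time $t=O(\log n)$ at which $e^{-c_0t}\le h$. This takes $O(n^3\log n)$ moves, and the errors total $O(h\log n)$. Every profile lies in $[1/2,3/2]$, is uniformly Lipschitz, and is within $O(h)$ of a profile covered by (8).

*Step 4 (Ridge layers).* Realise a move $\theta\mapsto\theta+\sigma(\omega,z)$ by
$$Wx=x+\frac2N\,\sigma\big(w(b\cdot x)\big)\,b .$$
Realise the second move by $Wx=x+(\delta/N)Y(Na\cdot x)\,a$, and the fourth by the identity.

These analytic layers act on $\theta=Na\cdot x$ exactly as prescribed. They displace points by $O(K^3/N)$, so they change $w(b\cdot x)$ by $O(K^6/N)$. By (4), $\log J_W$ differs from the logarithm of the $\theta$-derivative of the move by $O(K^3/N)(1+|x|)$.

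Let $v_k=[f]$, where $f$ is the profile after move $k$. The first inequality of (b) then holds with $\varepsilon_k$ equal to a constant times the sum of the profile error and $K^6/N$. Since $K^6/N\le n^{-24}$, these numbers total $O(h\log n)$ over the stage.

*Step 5 (Passing to the next stage).* The last function obtained is
$$1+\beta\cos\big(2Na\cdot x+K^2\sin(b\cdot x)\big)+O(h).$$
The next stage starts from $1+\beta\cos(2Na\cdot x+K'\sin(b\cdot x))$, where $K'=n_{j+1}^6$. Pass to it by the layer
$$Wx=x+N^{-1}(K^2-K')\sin(b\cdot x)\,b ,$$
followed by the identity along $a$. The error in (b) is $O(h)$.

The numbers $n_j$ grow geometrically, so summing over stages proves (b). Property (a) was shown in Step 3, and (c) follows from (8). Property (d) follows from the formulas for $W$ and from (a), once $j_0$ is large.

At the start of a stage, $v_k=1+\beta[\cos\varphi_1]$. Hence (6) gives
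$$\|v_k-1\|_1\ge\beta\int[\cos^2\varphi_1]\,d\gamma=\beta/2+O(h),$$
which proves (e). ∎

### A.3 Proof of Theorem 3

The proof uses a form of the Riemann–Lebesgue lemma.

**Lemma 6.** *Let $\psi\in C^2(\mathbb R^d)$ and $g\in L^2(\gamma)$, and let $M\to\infty$.*

1. *If $\nabla\psi\ne0$ almost everywhere, then $\int ge^{\mathrm iM\psi}d\gamma\to0$.*
2. *Let $\mathcal E$ be a compact set of unit vectors. If $\{x:\nabla\psi(x)\in\mathbb Re\}$ is null for each $e\in\mathcal E$, then $\sup_{e\in\mathcal E}\|P_e(ge^{\mathrm iM\psi})\|_2\to0$.*

*Proof.* For part 2, compactness reduces the claim to a sequence $e_M\to e$. Approximate $g$ in $L^2$ by a finite sum of smooth functions, each with compact support on which $\partial_\nu\psi\ne0$ for some unit vector $\nu\perp e$. For each summand, choose unit vectors $\nu_M\perp e_M$ with $\nu_M\to\nu$. Integration by parts along $\nu_M$ bounds its projection by a constant times $1/M$. Since $P_{e_M}$ is a contraction, the claim follows. Part 1 is the same argument with no restriction on $\nu$. ∎

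*Step 1 (The layers).* Take the objects of Proposition 2, and put $\alpha_k=n_j^{-7/4}$ in stage $j$. For large $j_0$,
$$\alpha_k^2\le\rho_k\le\alpha_k,\qquad \sum_k\alpha_k^2\le C\sum_{j\ge j_0}n_j^{-1/2}\log n_j ,$$
and the last sum is as small as desired. Consecutive values of $\alpha_k$ are comparable, and so are those of $\rho_k$.

For frequencies $M_k$ to be chosen, define
$$c_k(x)=\cos(M_ke_k\cdot x),\qquad U_kx=x+\frac{\alpha_k}{M_k}\sin(M_ke_k\cdot x)\,e_k,\qquad T_k=W_k\circ U_k .$$
Each $T_k$ is an analytic ridge layer along $e_k$, with $\|DT_k-\mathrm{Id}\|_\infty\le C\alpha_k$. Put
$$\Psi_{k,l}=T_l\circ\dots\circ T_{k+1},\qquad R_{k,l}=\prod_{m=k+1}^l\big(1+\alpha_m\,c_m\circ\Psi_{k,m-1}\big),$$
with $\Psi_{k,k}=\mathrm{id}$ and $R_{k,k}=1$.

*Step 2 (The frequencies).* Once $M_1,\dots,M_{l-1}$ are fixed, each of the following conditions holds for all large $M_l$. Choose $M_l\ge2^l$ satisfying all of them.

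**(M1)** $T_l^*v_l=v_{l-1}(1+\alpha_lc_l)e^{r_l}$, with $|r_l|\le3\varepsilon_l(1+|x|)$.

This follows from (b) and (4), because $v_{l-1}$ is Lipschitz and $|U_lx-x|\le1/M_l$.

**(M2)** For every $k<l$ and every unit vector $e$, the gradient of $e_{l+1}\cdot\Psi_{k,l}$ lies in $\mathbb Re$ only on a null set.

By analyticity, it suffices to find two non-parallel gradients. Write $T_lx=x+s(e_l\cdot x)e_l$ and $W_lx=x+\sigma(e_l\cdot x)e_l$. At the point $\Psi_{k,l-1}^{-1}(te_l)$, the gradient equals
$$D\Psi_{k,l-1}^\top\big(e_{l+1}+\tfrac12s'(t)\,e_l\big).$$
Take $t=0$ and $t=\pi/M_l$. As $M_l\to\infty$, the two points merge, while $1+s'(t)$ tends to the distinct values $(1+\sigma'(0))(1\pm\alpha_l)$. The limiting gradients are not parallel.

**(M3)** For $k\le m<l$,
$$\|R_{k,l}\|_4^4\le(1+4\alpha_l^2)\|R_{k,l-1}\|_4^4,\qquad \Big|\int(R_{k,l}-R_{k,l-1})(R_{k,l-1}-R_{k,m})\,d\gamma\Big|\le\alpha_l^2 .$$
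This is Lemma 6(1), together with $\langle(1+\alpha\cos)^4\rangle=1+3\alpha^2+3\alpha^4/8$.

**(M4)** For $k\le l-2$ and every $e$, one has $\|P_e(v_k(R_{k,l}-R_{k,l-1}))\|_2\le2^{-l}\rho_k$.

This is Lemma 6(2), whose hypothesis is (M2) at index $l-1$.

**(M5)** One has $\int v_{l-1}c_l^2\,d\gamma\le\frac12\int v_{l-1}\,d\gamma+\rho_l$. Moreover, $\|P_e(v_{l-1}c_l)\|_2\le\rho_l$ whenever $|e\cdot e_l|\le4/5$.

This is Lemma 6 with $\psi=e_l\cdot x$.

*Step 3 (The target).* By (M3),
$$\|R_{k,l}\|_4\le C,\qquad \|R_{k,l}-R_{k,m}\|_2^2\le C\sum_{m<i\le l}\alpha_i^2 .$$
Hence $R_{k,l}$ converges in $L^2$ to some $R_k\ge0$ with $\|R_k\|_4\le C$.

The total displacement of all the layers is at most 2. Thus (1), (M1) and (b) give
$$\Psi_{k,l}^*v_l=v_kR_{k,l}\,e^{r_{k,l}},\qquad |r_{k,l}|\le C\rho_k(1+|x|),$$
where $r_{k,l}$ converges pointwise as $l\to\infty$. These functions therefore converge in $L^1$ to a limit $u_k\ge0$.

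By (c), $\int u_k\,d\gamma=\lim_l\int v_l\,d\gamma=1$. Also $T_k^*u_k=u_{k-1}$. The laws $\mu_k=u_k\gamma$ are therefore the latent laws for the target $\mu_0$. Hölder's inequality gives
$$\|u_k-v_kR_k\|_2\le C\rho_k,\qquad \|u_k-v_k\|_2\le C\rho_k+C\Big(\sum_{l>k}\alpha_l^2\Big)^{1/2}.\tag{12}$$

*Step 4 (The run is greedy).* Put $g_e=P_e(v_{k-1}c_k)$, so that $|g_e|\le3/2$. By (12), (M4) and (c),
$$\|P_eu_{k-1}-1-\alpha_kg_e\|_2\le C\rho_k\qquad\text{for every }e .$$
For $|g|\le1/2$ and $1+g+r\ge0$, one has
$$0\le H(1+g+r)-H(1+g)-r\log(1+g)\le2r^2 .$$
Also $H(1+g)=g^2/2+O(|g|^3)$. Consequently
$$I(\mu_{k-1},e)=\tfrac12\alpha_k^2\|g_e\|_2^2+O(\alpha_k\rho_k).\tag{13}$$

Three estimates of $g_e$ are needed.

- For every $e$, conditional Cauchy–Schwarz gives $g_e^2\le(P_ev_{k-1})\,P_e(v_{k-1}c_k^2)$. By (c) and (M5), $\|g_e\|_2^2\le\frac12+C\rho_k$.
- For $e=e_k$, one has $g_e=c_kP_ev_{k-1}$, so $\|g_e\|_2^2\ge\frac12-C\rho_k$.
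- For $|e\cdot e_k|\le4/5$, condition (M5) gives $\|g_e\|_2\le\rho_k$.

The third case covers all but at most one vector of any orthonormal basis. Therefore both $G(\mu_{k-1})$ and $I(\mu_{k-1},e_k)$ equal $\alpha_k^2/4+O(\alpha_k\rho_k)$.

Since $e_k\cdot e_{k+1}=1/2$, equation (13) at the next index gives $I(\mu_k,e_k)=O(\alpha_k\rho_k)$. By (3), the run is greedy with tolerances
$$\eta_k=C\rho_k/\alpha_k=Cn_j^{-1/4}\log n_j .$$
In stage $j$ one has $k\le Cn_j^3\log n_j$, so $\eta_k\le Ck^{-1/13}$. Taking $j_0$ large gives $\eta_k\le\eta$ and parts 1 and 2.

*Step 5 (The error persists).* For large $j_0$, (12) gives $\|u_k-1\|_2\le1$ for all $k$. Together with (e), it also gives $\|u_k-1\|_1\ge\beta/4$ at the start of each stage. Pinsker's inequality yields $D(\mu_k)\ge\beta^2/32$ at those indices. The same bound holds at all indices, because $D(\mu_k)$ is non-increasing.

Finally, $H(y)\le|y-1|^{3/2}$ for $y\ge0$. Hence $D(\mu_k)^2\le\|u_k-1\|_1\|u_k-1\|_2^2\le\|u_k-1\|_1$, which completes part 3. ∎

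### A.4 Proof of Proposition 4

*Step 1 (Construction).* Put $L_0=1$ and $L_k=6L_{k-1}M_{k-1}$. Given $\chi_{k-1}=\sum_\xi c_\xi e^{\mathrm i\xi\cdot x}$, define
$$\chi_k(x)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot x}\prod_{j\in\Lambda_k}\ \sum_{0<|n_j|\le L_k}\mathsf J_{n_j}(\alpha_k\xi_{i_k})\,e^{\mathrm in_jM_kx_j}.$$
This is a real trigonometric polynomial with integer frequencies.

Require $M_k\ge3\max|\xi|+d$. The frequencies $\xi+M_kn$ are then distinct. Their coordinates in $\Lambda_k$, which include coordinate $i_{k+1}$, have modulus between $M_k/2$ and $2L_kM_k$. By (2), the squared moduli of the coefficients sum to at most one. The coefficients of $\chi_k$ and the number $L_k$ depend only on $M_0,\dots,M_{k-1}$.

If the inner sums ran over all integers, the formula would give $\chi_{k-1}\circ S_k^{-1}$. Each argument $\lambda=\alpha_k\xi_{i_k}$ satisfies $\alpha_kM_{k-1}/2\le|\lambda|\le L_k/3$. By (2), each inner sum is therefore within $C|\lambda|^{-1/3}$ of $e^{\mathrm i\lambda\sin(M_kx_j)}$. Once $\alpha_kM_{k-1}\ge2$,
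$$\|\chi_k\circ S_k-\chi_{k-1}\|_\infty\le C(\alpha_kM_{k-1})^{-1/3}\sum_\xi|c_\xi| .$$
The last sum does not depend on $M_{k-1}$. The right side is thus at most $\alpha_k^3$ when $M_{k-1}$ is large.

*Step 2 (No slab carries much of the spectrum).* For $\chi=\sum c_\xi e^{\mathrm i\xi\cdot x}$, put
$$Q(\chi)=\sup_{|e|=1,\ s\in\mathbb R}\ \sum_{\xi:\,|e\cdot\xi-s|\le1}|c_\xi|^2 .$$
Let $k\ge2$. The frequencies of $\chi_k$ have the form $\xi+M_{k-1}n'+M_kn$, where $\xi$ is a frequency of $\chi_{k-2}$. The weight of such a frequency is $|c_\xi|^2$ times one squared Bessel factor for each entry of $n'$ and of $n$.

Each factor sums to at most one over its index. The factors for $n'$ have arguments depending only on $\xi$, and are at most $(\alpha_{k-1}M_{k-2}/2)^{-2/3}$. Those for $n$ have arguments depending only on $(\xi,n')$, and are at most $(\alpha_kM_{k-1}/2)^{-2/3}$.

Fix a slab with normal $e=(e^1,\dots,e^d)$. There are two cases.

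*Case 1.* Some $j\in\Lambda_k$ has $|e^j|M_k\ge M_{k-1}^{-1/2}$. With all other indices fixed, at most $3M_{k-1}^{1/2}$ values of $n_j$ lead into the slab. Its weight is therefore at most $C\alpha_k^{-2/3}M_{k-1}^{-1/6}$.

*Case 2.* There is no such $j$. Then $|M_k\,e\cdot n|\le3dL_{k-1}M_{k-1}^{1/2}$ for every $n$, and some $j\in\Lambda_{k-1}$ has $|e^j|\ge d^{-1/2}$. Take $M_{k-1}$ so large that
$$d^{-1/2}M_{k-1}>2+6dL_{k-1}M_{k-1}^{1/2}.$$
With $\xi$ and the other entries of $n'$ fixed, at most one value of $n'_j$ can then lead into the slab, whatever $n$ is. The weight is at most $C(\alpha_{k-1}M_{k-2})^{-2/3}$.

Thus $Q(\chi_k)$ is as small as desired if first $M_{k-2}$ and then $M_{k-1}$ are large. Each frequency is subject to finitely many such requirements, so all of them can be met inductively.

*Step 3 (From slabs to visibility).* It remains to show that $\mathrm{vis}(\chi)^2\le CQ(\chi)$ when $\chi$ has integer frequencies.

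Put $s_\xi=e\cdot(\xi+\zeta)$ and integrate first along $e$. This multiplies $c_\xi$ by a number of modulus at most $Ce^{-s_\xi^2/4}$. By Cauchy–Schwarz in the remaining variables, the squared integral defining $\mathrm{vis}$ is at most
$$C\sum_{\xi,\xi'}|c_\xi||c_{\xi'}|\,e^{-(s_\xi^2+s_{\xi'}^2)/4}\,e^{-|(\xi-\xi')^\perp|^2/2}\ \le\ C\sum_{\xi,\xi'}|c_\xi|e^{-s_\xi^2/8}\,|c_{\xi'}|e^{-s_{\xi'}^2/8}\,e^{-|\xi-\xi'|^2/16}.$$
The kernel $e^{-|\xi-\xi'|^2/16}$ has bounded row sums on $\mathbb Z^d$. Hence this expression is at most $C\sum_\xi|c_\xi|^2e^{-s_\xi^2/4}\le CQ(\chi)$. ∎

### A.5 Proof of Theorem 5

The construction begins with two preliminary layers. The target of the theorem will be $\mu_2$, and its run will be $T_3,T_4,\dots$.

Choose $\alpha_1$ small, $\alpha_{k+1}\le\alpha_k^3$, and $\alpha_{k+2}\le\eta_k/C_1$, where $C_1$ is a large constant depending on $d$. Apply Proposition 4. Then $\|\chi_k\|_\infty\le3/4$ for every $k$.

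*Step 1 (The layers).* Let $\tilde m_k$ be a ReLU network in the coordinates $\Lambda_k$, clipped so that $|\tilde m_k|\le d\alpha_k$. Put $T_kx=x-\tilde m_k(x)\mathbf e_{i_k}$, so that
$$J_k:=J_{T_k}=\exp\big(x_{i_k}\tilde m_k-\tilde m_k^2/2\big).$$
Choose $\tilde m_k$ so close to $m_k$, on so large a ball, that
$$|\chi_k\circ T_k-\chi_{k-1}|\le2\alpha_k^3(1+|x|),\qquad \|J_k-J_{S_k}\|_2\le\alpha_k^3,\qquad D(J_k\gamma)=\tfrac12\|\tilde m_k\|_2^2\ge\alpha_k^2/6 .$$
Outside the ball, the first inequality holds because the $\chi_k$ are bounded. The other two follow by dominated convergence, using $\|m_k\|_2^2\ge0.4\,\alpha_k^2$.

*Step 2 (The target).* One has
$$T_k^*(1+\chi_k)=(1+\chi_{k-1})J_ke^{r_k},\qquad |r_k|\le C\alpha_k^3(1+|x|),\qquad |\log J_k|\le C\alpha_k(1+|x|).$$
The total displacement of the layers is bounded. By (1), $T_k^*\cdots T_l^*(1+\chi_l)$ therefore converges locally uniformly and in $L^1$ as $l\to\infty$. The limit is a continuous function
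$$u_{k-1}=(1+\chi_{k-1})\,J_k\,e^{\tilde r_k},\qquad |\tilde r_k|\le C\alpha_k^3(1+|x|).\tag{14}$$
Since $|\int\chi_l\,d\gamma|\le\mathrm{vis}(\chi_l)\to0$, this is a probability density. Moreover $T_k^*u_k=u_{k-1}$, and $|\log u_k|\le2(1+|x|)$ for small $\alpha_1$. Put $\mu_k=u_k\gamma$.

*Step 3 (Comparison with a law that one layer corrects).* Call $g$ *admissible* if it is a sum of at most $C$ terms $(e\cdot x)^rh(x)$, where $r\le2$, $h$ is constant along the unit vector $e$, and $|h|\le e^{C(1+|x|)}$. The vector $e$ may vary between terms. For $k\ge3$, every admissible $g$ satisfies
$$\Big|\int g\,d\mu_{k-1}-\int gJ_k\,d\gamma\Big|\le C\alpha_k^3 .\tag{15}$$

Indeed, (14) and Taylor's formula give
$$\|u_{k-1}-J_k-\chi_{k-1}\Pi\|_2\le C\alpha_k^3,\qquad \Pi=1+x_{i_k}m_k+\tfrac12(x_{i_k}^2-1)m_k^2 .$$
The product $g\Pi$ is a sum of boundedly many terms $e^{\mathrm i\zeta\cdot x}(e\cdot x)^rh$, with $r\le4$, $h$ constant along $e$, and $\|h\|_2\le C$. Its integral against $\chi_{k-1}$ is therefore at most $C\,\mathrm{vis}(\chi_{k-1})\le C\alpha_k^3$. This proves (15).

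*Step 4 (The run is greedy).* Fix any basis and splitting $x=(y,z)$. Recall that $D(T_\#\mu)=\mathrm{KL}(\mu\|J_T\gamma)$. The best affine coupling for $\mu_{k-1}$ therefore uses the conditional means $\bar z_i(y)$ and standard deviations $\sigma_i(y)$. Its gain is $\int\log J_T\,d\mu_{k-1}$, where
$$\log J_T=\sum_i\Big(\frac{z_i^2}2-\frac{(z_i-\bar z_i)^2}{2\sigma_i^2}-\log\sigma_i\Big).$$
Relative to the Gaussian, the conditional density of $z$ given $y$ lies between $e^{-C(1+|y|+|z|)}$ and $e^{C(1+|y|+|z|)}$. Hence $|\bar z_i|$, $\sigma_i$ and $1/\sigma_i$ are at most $e^{C(1+|y|)}$, and $\log J_T$ is admissible.

For a general coupling, the $z_i$ are conditionally independent given $y$ under $J_T\gamma$. The best choice matches their conditional marginals:
$$\log J_T=\sum_i\log\frac{\mathbb E_\gamma[u_{k-1}\mid y,z_i]}{\mathbb E_\gamma[u_{k-1}\mid y]} .$$
Each term is bounded by $C(1+|x|)$. If $d\ge4$, it is also constant along another $z$-axis, so $\log J_T$ is again admissible.

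In both cases, (15) and Gibbs' inequality give
$$\int\log J_T\,d\mu_{k-1}\le\int J_k\log J_T\,d\gamma+C\alpha_k^3\le D(J_k\gamma)+C\alpha_k^3 .$$
The constants do not depend on the basis, so the right side bounds $G(\mu_{k-1})$.

The function $\log J_k$ is itself admissible. By (15), the gain of $T_k$ is at least $D(J_k\gamma)-C\alpha_k^3$. Since $D(J_k\gamma)\ge\alpha_k^2/6$, the layer $T_k$ attains at least a fraction $1-C\alpha_k\ge1-\eta_{k-2}$ of $G(\mu_{k-1})$. This proves part 1.

*Step 5 (The limit is wrong).* Telescoping the first inequality of Step 1 and using (14) gives
$$\int\chi_k\,d\mu_k=\int\chi_0(1+\chi_0)\,d\gamma+O(\alpha_1)\ge\tfrac18-O(\alpha_1).$$
For $k\ge2$, on the other hand, $\int\chi_k\,d\gamma=O(\alpha_1)$. As $|\chi_k|\le3/4$, it follows that $\|u_k-1\|_1\ge1/8$ when $\alpha_1$ is small. Together with Pinsker's inequality, this proves part 2.

The generated law has density $\prod_{l=3}^kJ_l\circ T_{l-1}\circ\dots\circ T_3$ with respect to $\gamma$. This product converges pointwise and is dominated by $e^{C(1+|x|)}$, so it converges in $L^1$. By part 2, its limit is not the target. This proves part 3. ∎
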